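# Beyond Ridge: Predicting How Logistic Regression Generalizes on Bounded Features Without Near-Duplicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Random matrix formulas predict the squared error of ridge regression on neural representations. What must be true of the data for such a formula to predict *classification accuracy*? We study $\ell_2$-regularized logistic regression on $N$ samples, with bounded features and a ridge of order at least $1/N$. We assume no generative model for the features or the labels. We show that if near-duplicates are rare and mean squared scores are bounded, then the score of a test point is asymptotically Gaussian over the draw of the training set. Its mean and variance depend on the point and are given by the unique solution of an explicit system of equations. Under the same assumptions, approximate leave-one-out estimates the score distribution from a single fit. The condition on near-duplicates follows from the Marchenko–Pastur law for the kernel eigenvalues alone. It is also necessary for scores to be Gaussian under all soft labelings. When predicted scores do not accumulate at the decision boundary, we obtain the classification error, including under distribution shifts with bounded density ratio.

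## 1. Introduction

Wei, Hu, and Steinhardt (2022) found that generalized cross-validation (GCV) predicts the test error of ridge regression on the tangent kernels of large vision models. Assuming a local Marchenko–Pastur law, they proved that GCV and the test error are both close to a deterministic *omniscient* estimate. They closed by suggesting that random matrix structure might be needed to understand the accuracy of logistic regression and the effect of covariate shift.

This step is harder than a change of loss suggests. Accuracy depends on the whole distribution of the test score, and the logistic fit has no closed form. Existing exact analyses handle these difficulties through a model for the data or a concentration property. It is not known whether neural representations satisfy either.

We show that a condition on *pairs* of examples is enough. Whiten the features by the regularized second moment matrix, and count the training points that have a non-negligible inner product with a test point. Our condition is that the expected count tends to zero. Throughout, features are bounded and $N\lambda$ is bounded below, where $\lambda$ is the ridge.

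Our main result (Theorem 3) is the logistic counterpart of the GCV theorem. Under this condition, for every labeling with bounded mean squared scores, three quantities agree: the test risk, a deterministic omniscient estimate, and an estimate computed from the training set. The dimension is unrestricted, and the top eigenvalue may be of order $N\lambda\cdot 1$, that is, $N$ times the ridge.

We next show that the condition cannot be dropped (Theorem 4). If it fails, there are soft labels for which no Gaussian law describes the scores. When the spectrum is at most a constant times the ridge, the score bound is automatic, and the two theorems give an exact characterization.

Finally, the eigenvalue half of the hypothesis of Wei et al. implies our condition (Proposition 2). For labelings with bounded scores that do not accumulate at zero, a law for eigenvalues therefore justifies a formula for classification accuracy (Corollary 5).

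### 1.1. Related Work

For ridge regression, Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove dimension-free risk formulas under concentration assumptions. Ma and Misiakiewicz (2026) derive an anisotropic local law from concentration of quadratic forms. Yaskov (2016, 2024) studies when the Marchenko–Pastur law holds with dependent coordinates. Our proof of Proposition 2(iii) extends his observation that, for isotropic data, this law forces resolvent quadratic forms to concentrate.

For nonquadratic losses, exact asymptotics are known for Gaussian designs (Sur and Candès, 2019), elliptical-type designs (El Karoui, 2018), and finite Gaussian mixtures (Loureiro et al., 2021). Universality theorems transfer such results to data whose relevant projections are conditionally Gaussian (Montanari and Saeed, 2022; Dandi et al., 2023). Closest to us, Yaakoubi et al. (2026) and Zhang et al. (2026) describe the score for classes of non-Gaussian designs as a deterministic predictor plus Gaussian noise of a single variance. The former work assumes Lipschitz concentration and uses a heuristic min–max comparison. Both allow more general regularizers than we do. We assume neither concentration nor moment equivalence, and in our setting a single variance is not enough.

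Malzahn and Opper (2005) derived equations with example-dependent parameters for kernel machines by the non-rigorous replica method. Our equations are of their type, and our contribution is to establish when they are correct. The estimator we use is approximate leave-one-out (Pregibon, 1981; Rad and Maleki, 2020). The proof draws on the leave-one-out method (El Karoui, 2018), its combination with Stein's method (Chatterjee, 2010), and self-concordance of the logistic loss (Bach, 2010).

## 2. Preliminaries

### 2.1. High-dimensional Logistic Regression

Let $\mathcal D$ be any distribution of pairs $(x,y)\in\mathbb R^P\times[0,1]$ with $\|x\|\le1$, and let $\Sigma=\mathbb E[xx^\top]$. Labels may be binary or soft. Given $N$ independent samples, define
$$\hat\beta=\arg\min_\beta\ \frac1N\sum_{i=1}^N\ell(\beta^\top x_i,y_i)+\frac\lambda2\|\beta\|^2,\qquad \ell(u,y)=\log(1+e^u)-yu.$$
We always assume $N\lambda\ge\mu$ for a fixed $\mu>0$. We write $\sigma$ for the sigmoid and $c=\sigma'$.

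A *test function* is a measurable $\psi(h,x,y)$ that is bounded by $1$ in absolute value and $1$-Lipschitz in $h$. Its risk is $\mathcal R_\psi=\mathbb E_{(x,y)}\,\psi(\hat\beta^\top x,x,y)$, which is a function of the training set.

### 2.2. Methods for Predicting Generalization Risk

**The omniscient estimate.** For $h\in\mathbb R$ and $q\ge0$, let $u$ solve $u+q(\sigma(u)-y)=h$, and set
$$\eta(h,q,y)=\sigma(u)-y,\qquad D(h,q,y)=\partial_h\eta=\frac{c(u)}{1+q\,c(u)}.$$
A *profile* is a triple of bounded functions $(m,v,q)$ of $x$, with $v\ge0$ and $0\le q\le1/\mu$. Its *score* is $h=m(x)+\sqrt{v(x)}\,g$, where $g$ is an independent standard Gaussian. Evaluating $\eta$ and $D$ at $(h,q(x),y)$, consider the equations
$$
m(x)=-\frac{x^\top\mathbb E[\eta x]}{\lambda},\qquad
q(x)=\frac{x^\top\Omega x}{N},\qquad
v(x)=\frac{x^\top\Omega\,\mathbb E[\eta^2xx^\top]\,\Omega x}{N},
\tag{1}
$$
where $\Omega=(\lambda I+\mathbb E[Dxx^\top])^{-1}$.

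**Proposition 1.** *For every $\mathcal D$, $N$, and $\lambda$ as above, (1) has a solution, which is unique up to $\mathcal D$-null sets.*

Let $h_\star$ be the score of this solution. The omniscient estimate is $\mathcal R^{\rm omni}_\psi=\mathbb E\,\psi(h_\star,x,y)$. For squared loss and constant $q$, the analogous equation for $q$ says that $\kappa=\lambda(1+q)$ is the usual effective regularization, defined by
$$1=\frac\lambda\kappa+\frac1N\operatorname{Tr}\Sigma(\Sigma+\kappa I)^{-1}.\tag{2}$$

**The ALO estimator.** Let $u_i=\hat\beta^\top x_i$, and define
$$H_i=c(u_i)\,x_i^\top\Big(N\lambda I+\sum_jc(u_j)x_jx_j^\top\Big)^{-1}x_i,\qquad 
\tilde h_i=u_i+\frac{H_i}{1-H_i}\cdot\frac{\sigma(u_i)-y_i}{c(u_i)}.$$
The approximate leave-one-out estimate is $\mathrm{ALO}_\psi=\frac1N\sum_i\psi(\tilde h_i,x_i,y_i)$.

## 3. Near-Duplicates

For independent $x,x'$, define the whitened kernel and the *duplication index*
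$$k(x,x')=\frac1N\,x^\top(\Sigma+\lambda I)^{-1}x',\qquad \chi=N\,\mathbb E\,k(x,x')^4 .$$
Both $|k|$ and $N\mathbb E k^2$ are at most $1/\mu$. Hence $\chi\to0$ if and only if $N\,\mathbb P(|k|>t)\to0$ for every $t>0$. The latter quantity is the expected number of $t$-near-duplicates of a test point in the training set.

The index can be controlled in three ways.

**Proposition 2.**

*(i) If $\mathbb E|a^\top x|^p\le K(a^\top\Sigma a)^{p/2}$ for all $a$ and some $p\in(2,4]$, then $\chi\le C(\mu,K)N^{1-p/2}$.*

*(ii) Let $X$ be the data matrix and $J=XX^\top(XX^\top+N\lambda I)^{-1}$. Then*
$$\chi\le(1+1/\mu)^8\,\mathbb E\Big[\frac1{N-1}\sum_{i\ne j}J_{ij}^4\Big].$$

*(iii) Let $\hat\lambda_i$ be the eigenvalues of $XX^\top/N$, and let $\kappa(\cdot)$ be given by (2). Suppose that, along a sequence of problems with $N\to\infty$,*
$$\frac1N\sum_{i=1}^N\frac{t\lambda}{\hat\lambda_i+t\lambda}-\frac{t\lambda}{\kappa(t\lambda)}\to0$$
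*in probability for every fixed $t\ge1$. Then $\chi\to0$.*

The moment condition in (i) is not necessary. Let $x\in\mathbb R^N$ have $s$ nonzero coordinates $\pm s^{-1/2}$, with uniformly random positions and signs. Then $\chi=O(s^{-2}+N^{-1})$. If $s\to\infty$ and $s=o(N)$, this tends to zero, although (i) fails for every $p>2$.

## 4. A Random Matrix Perspective on Logistic Regression

### 4.1. The Prediction Theorem

**Theorem 3.** *Assume $\|x\|\le1$ and $N\lambda\ge\mu$, and set*
$$\mathcal E=\sup_\psi\Big(\mathbb E\big|\mathcal R_\psi-\mathcal R^{\rm omni}_\psi\big|+\mathbb E\big|\mathrm{ALO}_\psi-\mathcal R^{\rm omni}_\psi\big|\Big).$$

*(i) For all $R,\varepsilon>0$ there is $\delta=\delta(\mu,R,\varepsilon)>0$ such that $\mathcal E\le\varepsilon$ whenever $\chi+1/N\le\delta$ and*
$$\mathbb E(\hat\beta^\top x)^2\le R,\qquad \mathbb E h_\star^2\le R.\tag{3}$$

*(ii) If $\|\Sigma\|_{\rm op}\le L\lambda$, then, without assuming (3),*
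$$\mathcal E\le C(\mu,L)\,(\chi+1/N)^{1/32}.$$

The proof is in Appendix A and has three parts. First, when the spectrum is bounded and $\chi$ is small, adding a training point is accurately described by one Newton step. Stein's method then shows that scores are Gaussian, with a profile that approximately solves (1). Second, we couple this profile to the exact solution so that convexity of the loss forces the two together. Third, we handle large eigenvalues by adding a small penalty proportional to $\beta^\top\Sigma\beta$, and then removing it.

The dependence of $v$ on $x$ is essential. Let $x$ be uniform on the unit sphere of one of two orthogonal $N$-dimensional subspaces, and let $N\lambda=1$. Use fair coin labels on the first subspace and $y=1/2$ on the second. Then $\Sigma$ is a multiple of the identity, but $v$ is bounded below on the first subspace and vanishes on the second.

### 4.2. The Converse

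Let $\xi$ be independent of $x$, with density $2(1-|\xi|)^3$ on $[-1,1]$.

**Theorem 4.** *Consider a sequence of feature distributions with $\|x\|\le1$, $N\to\infty$, and $N\lambda\ge\mu$. Suppose that for every fixed $\tau\in(0,\frac12]$, with labels $y=\frac12+\tau\xi$, there are functions $m$ and $v\ge0$ of $x$, depending on $N$ and $\tau$, such that*
$$\sup_\psi\big|\mathbb E\mathcal R_\psi-\mathbb E\psi(m+\sqrt v\,g,x,y)\big|\to0 .$$
*Then $\chi\to0$.*

The proof is in Appendix B. In particular, when $\|\Sigma\|_{\rm op}=O(\lambda)$, the omniscient estimate is asymptotically correct for all $[0,1]$-valued labelings **if and only if** $\chi\to0$.

## 5. Classification Accuracy and Covariate Shift

Let $y\in\{0,1\}$, and let the test distribution have density $w(x,y)$ with respect to $\mathcal D$. Covariate shift is the case where $w$ depends only on $x$. Write $\mathrm{Err}$ for the test probability that $(2y-1)\hat\beta^\top x\le0$, and $\Phi$ for the standard normal distribution function.

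**Corollary 5.** *Consider a sequence of problems as in Section 2.1 with $N\to\infty$, $\chi\to0$, and $w$ uniformly bounded. Assume (3) for a fixed $R$, and assume $\lim_{t\to0}\limsup_N\mathbb P(|h_\star|\le t)=0$. Let $(m,v,q)$ solve (1). Then the differences between*
$$\mathrm{Err},\qquad \mathbb E\Big[w\,\Phi\Big(-\frac{(2y-1)m(x)}{\sqrt{v(x)}}\Big)\Big],\qquad \frac1N\sum_iw(x_i,y_i)\,\mathbf 1\{(2y-1)\tilde h_i\le0\}$$
*tend to zero in $L^1$. Where $v=0$, the factor $\Phi(\cdot)$ is read as $\mathbf 1\{(2y-1)m\le0\}$.*

*Proof.* Bound the error indicator above and below by ramps that agree with it outside $[-t,t]$. Multiplied by $w$, these are fixed multiples of test functions. Apply Theorem 3(i) and let $t\to0$. ∎

By Proposition 2(iii), the Marchenko–Pastur law for the kernel eigenvalues may replace the assumption $\chi\to0$.

## 6. Discussion

For logistic regression with bounded features and scores, the only consequence of a random matrix law that we need is that near-duplicates are rare. Examples may differ in leverage and in score variance, and (1) accounts for both.

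Several questions remain. We have not determined whether (3) can be removed when the spectrum is unbounded, or whether the converse holds with binary labels alone. The exponent $1/32$ is not optimized. We do not treat multiclass losses or $N\lambda\to0$. We have also run no experiments. Measuring the statistic in Proposition 2(ii) on neural tangent kernels is a natural next step.

## A. Analysis of the Two Estimates (Proofs of Proposition 1 and Theorem 3)

### A.1. Theoretical Preliminaries

Rescale by setting $z=x/\sqrt{N\lambda}$, $\theta=\sqrt{N\lambda}\,\hat\beta$, $b=\mu^{-1/2}$, and $S=N\mathbb E[zz^\top]=\Sigma/\lambda$. Then $\|z\|\le b$ and $k=z^\top(I+S)^{-1}z'$. The vector $\theta$ minimizes
$$\mathcal L(\theta)=\tfrac12\|\theta\|^2+\sum_i\ell(z_i^\top\theta,y_i),$$
so $\|\theta\|^2\le2N$. We write $\omega=(z,y)$ and $\omega'=(z',y')$ for fresh samples.

We use the facts $|c'|,|c''|\le c\le\frac14$ and
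$$(\sigma(u)-\sigma(u'))(u-u')\ge c(|u|+1)\min(|u-u'|,1)^2.\tag{4}$$
The solution $u(h,q,y)$ is Lipschitz in $(h,q)$. The function $\eta$ and each of its derivatives in $(h,q)$ are bounded for $0\le q\le b^2$.

To a profile and a matrix $\Lambda\succeq I$ we associate
$$a=N\mathbb E[\eta z],\quad A=N\mathbb E[Dzz^\top],\quad B=N\mathbb E[\eta^2zz^\top],\quad M=(\Lambda+A)^{-1},$$
$$m'=-z^\top\Lambda^{-1}a,\qquad v'=z^\top MBMz,\qquad q'=z^\top Mz.$$
The profile is a *$\rho$-solution for $\Lambda$* if
$$\|m-m'\|_{L^2}+\|\sqrt v-\sqrt{v'}\|_{L^2}+\|q-q'\|_{L^2}\le\rho.$$
Solutions of (1) are the $0$-solutions for $I$.

**Lemma 6.** *Let $\pi$ be a measure and $w$ a vector-valued function with $\int ww^\top d\pi\preceq I$. For scalar functions $t$ and even $r\ge2$,*
$$\Big\|\int tw\,d\pi\Big\|^2\le\int t^2d\pi,\qquad \operatorname{Tr}\Big(\int t\,ww^\top d\pi\Big)^r\le\int t^r\|w\|^2d\pi .$$

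*Proof.* For the first bound, pair with a unit vector and apply Cauchy–Schwarz. For the second, let $\phi$ be a unit eigenvector of $\int t\,ww^\top d\pi$. Apply Jensen's inequality to the measure $(\phi^\top w)^2d\pi$, which has mass at most one, and sum over an eigenbasis. ∎

**Lemma 7.** *The map $T\mapsto\mathbb E(z^\top Tz')^4$ is increasing on positive semidefinite matrices. Let $\chi_0=N\mathbb E(z^\top z')^4$. If $T$ is any function of the training set with $\|T\|_{\rm op}\le1$, then*
$$N\mathbb E(z^\top Tz')^4\le\chi_0,\qquad \mathbb E\sum_j(z^\top Tz_j)^4\le\sqrt{\chi_0(b^8+\chi_0)}.$$

*Proof.* Let $V=\mathbb E(z\otimes z)(z\otimes z)^\top\succeq0$. For fixed $T$,
$$\mathbb E(z^\top Tz')^4=\operatorname{Tr}\big(V\,T^{\otimes2}\,V\,(T^{\otimes2})^\top\big).$$
This gives monotonicity. It also gives the first bound, since $\|V\|_F^2=\chi_0/N$. For the second bound, replace the second $V$ by $\hat V=\sum_j(z_j\otimes z_j)(z_j\otimes z_j)^\top$, and use $\mathbb E\|\hat V\|_F^2\le N(b^8+\chi_0)$. ∎

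**Lemma 8.** *If $\Delta$ is a function of the training set with $\mathbb E\|\Delta\|^2\le r^4N$, then*
$$\mathbb E\min(|z^\top\Delta|,1)\le\mathbb E\frac1N\sum_i\min(|z_i^\top\Delta|,1)+2br+r^2 .$$

*Proof.* We have $\|\Delta\|\le r\sqrt N$ except with probability $r^2$. On this ball, symmetrization and contraction bound the expected supremum of the population average minus the sample average by $2br$. ∎

### A.2. Gaussian Scores When the Spectrum Is Bounded

In this subsection, $\|S\|_{\rm op}\le L$ and constants depend only on $b$ and $L$. Let $\nu=(\chi_0+1/N)^{1/4}$, which is bounded because $\chi_0\le b^6L$.

**Proposition 9.** *There is a $C\nu^{1/4}$-solution for $I$, whose score $h$ satisfies $\mathbb Eh^2\le C$, such that for every test function*
$$\mathbb E|\mathcal R_\psi-\mathbb E\psi(h,\omega)|+\mathbb E|\mathrm{ALO}_\psi-\mathbb E\psi(h,\omega)|\le C\nu^{1/3}.$$

We write $O_2(t)$ for a term whose root mean square norm is at most $Ct$. Matrix error terms are measured in Frobenius norm. We repeatedly use
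$$\|N\mathbb E[fz]\|^2+\|N\mathbb E[fzz^\top]\|_F^2\le CN\,\mathbb Ef^2,\qquad \mathbb E_z\|Tz\|^2\le\frac LN\|T\|_F^2,\tag{5}$$
the first of which follows from Lemma 6.

#### A.2.1. Adding one training point

Let $G=(\nabla^2\mathcal L(\theta))^{-1}$. Let $\mathcal L_-,\theta_-,G_-$ be the corresponding objects with sample $1$ removed. Set
$$\eta_1=\sigma(u_1)-y_1,\quad p=G_-z_1,\quad s_1=z_1^\top\theta_-,\quad q_1=z_1^\top p,\quad D_1=D(s_1,q_1,y_1).$$
For $j\ge2$, set $\alpha_j=z_j^\top p$, $c_j=c(z_j^\top\theta_-)$, and $\gamma_j=(c'/c)(z_j^\top\theta_-)$. Finally, let $\Gamma^2=\sum_{j\ge2}\alpha_j^4$. Since $z_1$ is fresh for the reduced sample, Lemma 7 gives $\Gamma=O_2(\nu)$.

**Lemma 10.** *The following hold deterministically:*
$$\theta-\theta_-=-\eta_1p+O(\Gamma),\qquad \eta_1=\eta(s_1,q_1,y_1)+O(\Gamma),\qquad \tilde h_1=s_1+O(\Gamma),$$
$$c(u_1)Gz_1=D_1p+O(\Gamma),$$
$$G-G_-=\eta_1\sum_{j\ge2}c_j\gamma_j\alpha_j\,G_-z_jz_j^\top G_--D_1pp^\top+O(\Gamma).\tag{6}$$

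*Proof.* We have $\nabla\mathcal L_-(\theta)=-\eta_1z_1$, so $\|\theta-\theta_-\|\le b$ by strong convexity. Within distance $b$ of $\theta_-$, the Hessian of $\mathcal L_-$ is at least $e^{-b^2}G_-^{-1}$. Taylor's theorem gives
$$\nabla\mathcal L_-(\theta_--\eta_1p)=-\eta_1z_1+\sum_{j\ge2}c_j\,O(\alpha_j^2)\,z_j.$$
Subtract the two gradients and pair with $d=\theta-\theta_-+\eta_1p$. By Cauchy–Schwarz,
$$\|d\|^2+\sum_{j\ge2}c_j(z_j^\top d)^2\le C\Gamma^2.\tag{7}$$
This proves the first claim. Since $u_1+q_1\eta_1=s_1+z_1^\top d$, we also get $u_1=u(s_1,q_1,y_1)+O(\Gamma)$, and hence the second claim.

Write $c(u_j)=c_j(1+t_j)$. Since $\|d\|\le2b$,
$$t_j=-\eta_1\gamma_j\alpha_j+r_j,\qquad |r_j|\le C(|z_j^\top d|+\alpha_j^2).$$
By (7), $\sum_jc_j(r_j^2+t_j^4+t_j^2\alpha_j^2)\le C\Gamma^2$.

Let $w_j=\sqrt{c_j}\,G_-^{1/2}z_j$, so that $\sum_jw_jw_j^\top\preceq I$ and $\|w_j\|^2\le b^2c_j$. Put $E=\sum_jt_jw_jw_j^\top$. By Lemma 6, each of
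$$\sum_jr_jw_jw_j^\top,\qquad E^2,\qquad EG_-^{1/2}z_1=\sum_jt_j\sqrt{c_j}\,\alpha_jw_j$$
is $O(\Gamma)$. Now consider
$$G'=(\nabla^2\mathcal L_-(\theta))^{-1}=G_-^{1/2}(I+E)^{-1}G_-^{1/2}.$$
We have $I+E\succeq e^{-b^2}I$ and $(I+E)^{-1}=I-E+E^2(I+E)^{-1}$. Thus $G'-G_-$ equals the first term on the right of (6) up to $O(\Gamma)$, and $G'z_1=p+O(\Gamma)$.

The remaining claims follow from the Sherman–Morrison formula applied to $G^{-1}=G'^{-1}+c(u_1)z_1z_1^\top$, which also gives $\tilde h_1=u_1+\eta_1z_1^\top G'z_1$. ∎

Write $s=z^\top\theta$ and $s_-=z^\top\theta_-$. Suppose $\phi(\cdot,\omega)$ has two uniformly bounded derivatives. Then
$$\phi(s,\omega)-\phi(s_-,\omega)=-\eta_1\phi'(s_-,\omega)\,z^\top p+O_2(\nu/\sqrt N).\tag{8}$$
Indeed, the remainder is at most $C(|z^\top d|+(z^\top p)^2)$, and we apply (5), (7), and Lemma 7.

#### A.2.2. Proof of Proposition 9

We use the Efron–Stein inequality in the following form. If $Z$ is a symmetric function of the training set and $Z_-$ does not depend on sample $1$, then $\mathbb E\|Z-\mathbb EZ\|^2\le N\mathbb E\|Z-Z_-\|^2$.

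**Step 1: the response concentrates.** Let $T$ be deterministic with $\|T\|_{\rm op}\le C$. We claim that $z^\top T(G-G_-)z=O_2(\nu/\sqrt N)$.

The last two terms of (6) satisfy this bound by Lemma 7 and (5). The first term contributes
$$\eta_1z_1^\top G_-\sum_jc_j\gamma_j\pi_jz_j,\qquad \pi_j=(z^\top TG_-z_j)(z_j^\top G_-z).$$
Use $|\eta_1|\le1$ and average over $z_1$. By (5) and Lemma 6, the mean square is at most $\frac LN\mathbb E\sum_j\pi_j^2$. This is at most $C\nu^2/N$ by Lemma 7, proving the claim. Efron–Stein now gives
$$z^\top TG_-z=z^\top T(\mathbb EG)z+O_2(\nu).\tag{9}$$

Define $q(z)=z^\top(\mathbb EG)z$, and abbreviate $\eta(h,\omega)=\eta(h,q(z),y)$, and likewise for $D$. By (9) and Lemma 10,
$$\eta_1=\eta(s_1,\omega_1)+O_2(\nu),\qquad D_1=D(s_1,\omega_1)+O_2(\nu).\tag{10}$$

**Step 2: weighted second moments concentrate.** For $\phi\in\{D,\eta^2\}$, let $A_\phi(\theta)=N\mathbb E_\omega[\phi(z^\top\theta,\omega)zz^\top]$. By (8) and (5),
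$$A_\phi(\theta)-A_\phi(\theta_-)=-\eta_1N\mathbb E_\omega[\phi'(s_-,\omega)(z^\top p)zz^\top]+O_2(\nu).$$
Drop the factor $\eta_1$, expand the squared Frobenius norm, and average over $z_1$ before taking absolute values. The mean square of the main term is then at most
$$CN\,\mathbb E\big[|z^\top G_-SG_-z'|\,(z^\top z')^2\big]\le C\sqrt{\chi_0}\le C\nu^2,$$
by Cauchy–Schwarz. With $\bar A=\mathbb EA_D(\theta)$ and $\bar B=\mathbb EA_{\eta^2}(\theta)$, Efron–Stein gives
$$A_D(\theta_-)=\bar A+O_2(\nu\sqrt N),\qquad A_{\eta^2}(\theta_-)=\bar B+O_2(\nu\sqrt N).\tag{11}$$

Take expectations in $I=G+\sum_ic(u_i)Gz_iz_i^\top$. Lemma 10, (10), and (5) applied row by row give
$$I=\mathbb EG+\mathbb E[G_-A_D(\theta_-)]+O(\nu\sqrt N).$$
Also $G-G_-=O_2(1)$, by (6), Lemma 6, and $\sum_jc_j\alpha_j^2\le b^2$. Therefore
$$\mathbb EG=\bar M+O(\nu\sqrt N),\qquad \bar M=(I+\bar A)^{-1}.\tag{12}$$

**Step 3: the mean gradient is nearly affine.** Let $F(\theta)=N\mathbb E_\omega[\eta(z^\top\theta,\omega)z]$ and $Z(\theta)=F(\theta)-\bar A\theta$. By (8), (5), Lemma 10, and (11),
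$$Z(\theta)-Z(\theta_-)=-\eta_1(A_D(\theta_-)-\bar A)G_-z_1+O_2(\nu)=O_2(\nu).$$
So $Z(\theta_-)$ is within $O_2(\nu\sqrt N)$ of a constant.

Let $Y=N\mathbb E_{\omega_1}[\eta_1z_1]$ and $\bar\theta=\mathbb E\theta$. By (10) and (5), $Y=F(\theta_-)+O_2(\nu\sqrt N)$. The optimality condition $\theta=-\sum_i\eta_iz_i$ gives $\mathbb EY=-\bar\theta$. Since $\|\mathbb E\theta_--\bar\theta\|\le b$, we obtain
$$Y=-\bar\theta+\bar A(\theta_--\bar\theta)+O_2(\nu\sqrt N),\qquad \mathbb EF(\theta)=-\bar\theta+O(\nu\sqrt N).\tag{13}$$

**Step 4: Stein's identity.** Complete the profile by setting $m=z^\top\bar\theta$ and $v=z^\top\bar M\bar B\bar Mz$. Its score has $\mathbb Eh^2\le C$.

Let $f(\cdot)=f(\cdot,\omega)$ be uniformly bounded together with its first two derivatives, and put $\zeta=z^\top\bar Mz_1$. From $\theta-\bar\theta=\bar M(I+\bar A)(\theta-\bar\theta)$, the optimality condition, and exchangeability,
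$$\mathbb E[(s-m)f(s)]=-N\mathbb E[\zeta\eta_1f(s)]+\mathbb E\big[z^\top\bar M(-\bar\theta+\bar A(\theta-\bar\theta))\,f(s)\big].$$
Replacing $(\theta,s)$ by $(\theta_-,s_-)$ in the last term costs $O(N^{-1/2})$, by (5). By (13), that term then equals $N\mathbb E[\zeta\eta_1f(s_-)]+O(\nu)$. Since $N\mathbb E\zeta^2\le C$, (8) yields
$$\mathbb E[(s-m)f(s)]=N\mathbb E[\zeta\,\eta_1^2\,(z^\top p)f'(s_-)]+O(\nu).$$
We have $N\mathbb E_z|\zeta\,z^\top p|\le C$, so (10) lets us replace $\eta_1$ by $\eta(s_1,\omega_1)$. Averaging over $\omega_1$ turns the main term into
$$\mathbb E\big[z^\top\bar MA_{\eta^2}(\theta_-)G_-z\,f'(s_-)\big].$$
Replace $A_{\eta^2}(\theta_-)$ by $\bar B$ using (11). Then replace $G_-$ by $\bar M$ using (9) and (12), and $s_-$ by $s$. By (5), each replacement costs $O(\nu)$. Hence
$$\mathbb E[(s-m)f(s)-vf'(s)]=O(\nu).$$

If $\phi(\cdot,\omega)$ has three uniformly bounded derivatives, then
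$$f(t)=\int_0^1\mathbb E_g\,\phi'\big(m+r(t-m)+\sqrt{(1-r^2)v}\,g\big)\,dr$$
satisfies our bounds. It solves the Stein equation $(t-m)f(t)-vf'(t)=\phi(t)-\mathbb E_g\phi(h)$. We may multiply $\phi$ by any sign depending on $\omega$, so
$$\mathbb E\big|\mathbb E[\phi(s,\omega)\mid\omega]-\mathbb E_g\phi(h,\omega)\big|\le C\nu.\tag{14}$$

**Step 5: conclusion.** Apply (14) to the bounded functions $\eta$, $D$, and $\eta^2$, for which it gives an $L^2$ error of $O(\sqrt\nu)$. By (5) and (13), the profile's $a,A,B$ are within $O(\sqrt{\nu N})$ of $-\bar\theta,\bar A,\bar B$. The resolvent identity, (5), and (12) show that $m-m'$, $v-v'$, and $q-q'$ are $O_2(\sqrt\nu)$. The profile is therefore a $C\nu^{1/4}$-solution.

Next, by (8) and (5), removing sample $1$ changes $\mathbb E_\omega\phi(s,\omega)$ by
$$-\eta_1z_1^\top G_-\mathbb E_\omega[\phi'(s_-,\omega)z]+O_2(\nu/\sqrt N)=O_2(\nu/\sqrt N).$$
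By Efron–Stein and (14), $\mathbb E_\omega\phi(s,\omega)=\mathbb E\phi(h,\omega)+O_2(\nu)$. Mollifying a test function at scale $\nu^{1/3}$ gives the claim for $\mathcal R_\psi$.

Finally, let $\theta_{-i}$ be the fit without sample $i$, and put
$$\zeta_i=\psi(z_i^\top\theta_{-i},\omega_i)-\mathbb E_\omega\psi(z^\top\theta_{-i},\omega).$$
Each $\zeta_i$ has mean zero given the other samples. Deleting a sample moves a fit by at most $b$, so it moves a fresh score by $O_2(N^{-1/2})$. Deleting sample $2$ from $\zeta_1$ therefore shows that $|\mathbb E\zeta_1\zeta_2|\le CN^{-1/2}$. Thus $\frac1N\sum_i\zeta_i=O_2(\nu)$. Together with $\tilde h_1=s_1+O_2(\nu)$, this gives $\mathrm{ALO}_\psi=\mathcal R_\psi+O_2(\nu)$. ∎

### A.3. Stability of the Equations

We now allow arbitrary $S$. Constants depend only on $b$, and the subscripts $1,2$ refer to profiles.

**Lemma 11.** *Let $L\in[1,\infty]$. Let profile $1$ be a $\rho$-solution for $\Lambda_1=I+S/L$, and let profile $2$ be a $0$-solution for $\Lambda_2=I$. Their Gaussians $g_1,g_2$ can be coupled, given $\omega$, so that with $h_1'=m_1'+\sqrt{v_1'}\,g_1$,*
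$$\mathbb E(\eta_1-\eta_2)(u_1-u_2)+\frac{\mathbb E(h_1'-h_2)^2}{1+\|S\|_{\rm op}}+\frac{\mathbb Eh_1'^2}{2L}\le\frac{\mathbb Eh_2^2}{2L}+C\rho K,\tag{15}$$
*where $K=1+\rho+\|h_1\|_{L^2}+\|h_2\|_{L^2}$. Moreover, $W_i=1/(1+q_ic(u_i))$ satisfies*
$$\mathbb E(W_1-W_2)^2\le\mathbb E|u_1-u_2|+\mathbb E\log\Big(1+\frac{Ce^{|u_1|}}L\Big)+CK\Big(\rho+\frac1L\Big).\tag{16}$$

*Proof.* Let $C_{ii}=M_iB_iM_i$. Consider the compact convex set of matrices $C_{12}=C_{21}^\top$ for which the block matrix $(C_{ij})$ is positive semidefinite. Given such a matrix, let $g_1,g_2$ be jointly Gaussian given $\omega$, with correlation $z^\top C_{12}z/\sqrt{v_1'v_2}$. Use correlation zero if the denominator vanishes. Put $B_{ij}=N\mathbb E[\eta_i\eta_jzz^\top]$.

The continuous map $C_{12}\mapsto M_1B_{12}M_2$ preserves this set, because $(M_iB_{ij}M_j)$ is $N$ times the second moment matrix of $(\eta_1M_1z,\eta_2M_2z)$. Choose a fixed point by Brouwer's theorem. Let $(\vartheta_1,\vartheta_2)$ be Gaussian with means $-\Lambda_i^{-1}a_i$ and covariance $(C_{ij})$, independent of $\omega$. Given $z$, the pair $(h_1',h_2)$ has the law of $(z^\top\vartheta_1,z^\top\vartheta_2)$.

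Write $u_j=h_j-q_j\eta_j$ and integrate by parts in the Gaussians. Then replace the explicit factors $m_1,\sqrt{v_1},q_1$ by their primed versions. This gives
$$N\mathbb E[\eta_iu_j]=a_i^\top\mathbb E\vartheta_j+\operatorname{Tr}(A_iC_{ij})-\operatorname{Tr}(B_{ij}M_j)+O(N\rho K).$$
Since $C_{ij}=M_iB_{ij}M_j$ and $A_iM_i=I-\Lambda_iM_i$, the main terms sum to $-\mathbb E[\vartheta_i^\top\Lambda_i\vartheta_j]$. Summing over $i,j$ with signs $(-1)^{i+j}$, we get
$$\mathbb E(\eta_1-\eta_2)(u_1-u_2)+\frac1N\mathbb E\|\vartheta_1-\vartheta_2\|^2+\frac1L\mathbb E[h_1'(h_1'-h_2)]=O(\rho K).$$
Now $\mathbb E(h_1'-h_2)^2\le\|S\|_{\rm op}\mathbb E\|\vartheta_1-\vartheta_2\|^2/N$ and $2h_1'(h_1'-h_2)\ge h_1'^2-h_2^2$. This proves (15).

For (16), let $t=\log((D_1+1/L)/D_2)$ and define, for $r\in[0,1]$,
$$\varphi(r)=\log\det\big(I+N\mathbb E[D_2e^{rt}zz^\top]\big).$$
Let $M_{(r)}$ be the inverse of the matrix inside the determinant, and let $w=(D_2e^{rt}M_{(r)})^{1/2}z$. By Lemma 6,
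$$\varphi''(r)=N\mathbb E[t^2\|w\|^2]-\|N\mathbb E[t\,ww^\top]\|_F^2\ge0.$$
Hence $\varphi'(1)\ge\varphi'(0)$, which says
$$\mathbb E\big[t\big((D_1+1/L)q_1'-D_2q_2\big)\big]\ge0.$$
We have $D_iq_i=1-W_i$ and $1/D_i\le Ce^{|u_i|}$. The latter gives $\|t\|_{L^2}\le CK$. It follows that $\mathbb E[t(W_1-W_2)]\le CK(\rho+1/L)$.

Since $D_i=c(u_i)W_i$ and $\log c$ is $1$-Lipschitz,
$$|t-\log(W_1/W_2)|\le|u_1-u_2|+\log(1+Ce^{|u_1|}/L).$$
Finally, $0<W_i\le1$ implies $(W_1-W_2)\log(W_1/W_2)\ge(W_1-W_2)^2$. This proves (16). ∎

**Proof of Proposition 1.** Parametrize profiles as $(z^\top\vartheta,\ z^\top Vz,\ z^\top Qz)$, with
$$\|\vartheta\|\le Nb,\qquad 0\preceq V\preceq Nb^2I,\qquad 0\preceq Q\preceq I.$$
Since $|\eta|\le1$, the continuous map $(\vartheta,V,Q)\mapsto(-a,MBM,M)$ preserves this compact convex set. Brouwer's theorem gives a solution.

For two solutions, apply Lemma 11 with $\rho=0$ and $L=\infty$. By (15), $h_1=h_2$ and $u_1=u_2$ almost surely, so $m$ and $v$ agree. By (16), so does $q$. ∎

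### A.4. Proof of Theorem 3

**Part (ii).** Here $I\preceq(1+L)(I+S)^{-1}$, so $\chi_0\le(1+L)^4\chi$ by Lemma 7. The equations and (5) give $\mathbb Eh_\star^2\le C$. Apply Lemma 11, with $\Lambda_1=I$, to the profile of Proposition 9. By (15), $\mathbb E(h-h_\star)^2\le C\nu^{1/4}$. Together with Proposition 9, this gives $\mathcal E\le C\nu^{1/8}$.

**Part (i).** It suffices to consider a sequence of problems satisfying (3) with $\chi+1/N\to0$. Call a random quantity $Z$ *negligible* if
$$\lim_{L\to\infty}\limsup_N\mathbb E\min(|Z|,1)=0.$$

Fix $L\ge1$ and let $\Lambda=I+S/L$. Let $\theta^L$ minimize $\mathcal L(\theta)+\theta^\top S\theta/(2L)$. This is the logistic fit for the features $\Lambda^{-1/2}z$. These features have norm at most $b$, and their matrix $S$ has norm at most $L$. By Lemma 7, they satisfy $\chi_0\le L^4\chi$.

Proposition 9 therefore supplies an $o(1)$-solution for $\Lambda$, with $\mathbb Eh_1^2\le C(b,L)$. Its score $h_1$ predicts the risk and the ALO estimate of $\theta^L$, uniformly over test functions. It remains to remove the extra penalty in three places.

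*The equations.* By (15),
$$\mathbb Eh_1^2\le R+o(1),\qquad \mathbb E(\eta_1-\eta_2)(u_1-u_2)\le\frac R{2L}+o(1).$$
Since $|u_i-h_i|\le b^2$, both $u_i$ are asymptotically bounded in $L^2$, uniformly in $L$. By (4), $u_1-u_2$ is negligible, and the $L^2$ bound makes $\mathbb E|u_1-u_2|$ negligible as well. The same bound makes the logarithmic term of (16) negligible. Hence $W_1-W_2$ is negligible.

Now $q_i=(1/W_i-1)/c(u_i)$, with $W_i$ bounded below and $u_i$ tight. So $q_1-q_2$ is negligible. Since $h_i=u_i+q_i\eta_i$, so is $h_1-h_\star$.

*The fitted scores.* Subscripts now index samples again. Let $\Delta=\theta^L-\theta$ and $u_i^L=z_i^\top\theta^L$. Subtracting the optimality conditions gives
$$\|\Delta\|^2+\sum_i(\sigma(u_i^L)-\sigma(u_i))(u_i^L-u_i)=-\frac{\Delta^\top S\theta^L}L\le\frac{\theta^\top S\theta}{4L}.$$
The right side has expectation at most $NR/(4L)$. Since $\|\theta-\theta_-\|\le b$, the training scores satisfy $\|u_i\|_{L^2}\le\sqrt R+2b^2$. By (4) and exchangeability, $u_i^L-u_i$ is negligible. By Lemma 8, so is the test difference $z^\top\Delta$.

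*The leverages.* For weights $c_j>0$, put $Q=\sum_jc_jz_jz_j^\top$ and $H_{ij}=\sqrt{c_ic_j}\,z_i^\top(I+Q)^{-1}z_j$. Replacing $I$ by $\Lambda$ decreases every $H_{ii}$. The total decrease is
$$\operatorname{Tr}Q\big[(I+Q)^{-1}-(\Lambda+Q)^{-1}\big]\le\operatorname{Tr}\big[(\Lambda-I)(\Lambda+Q)^{-1}\big]\le Nb^2/L.$$
The derivative in $\log c_j$ of $H_{jj}$ is $H_{jj}-H_{jj}^2$, and that of $H_{ii}$ for $i\ne j$ is $-H_{ij}^2$. Also $\sum_{i\ne j}H_{ij}^2\le H_{jj}-H_{jj}^2$. So changing $\log c_j$ by $t$ changes the diagonal by at most $2\min(|t|,1)$ in $\ell^1$. Changing the weights one at a time gives
$$\frac1N\sum_i|H_i-H_i^L|\le\frac{b^2}L+\frac2N\sum_j\min(|u_j-u_j^L|,1),$$
where $H_i^L$ are the leverages of the penalized fit. Both sets of leverages are at most $b^2/(1+b^2)$, and $u_i$ is tight. Hence $\tilde h_i-\tilde h_i^L$ is negligible.

Test functions are bounded and Lipschitz, so the three comparisons give $\mathcal E\to0$. ∎

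## B. Necessity of the Condition (Proof of Theorem 4)

The law of $\xi$ is symmetric and log-concave, so it satisfies a Poincaré inequality. Its fourth cumulant is $\frac1{70}-\frac3{15^2}>0$. Choose $\tau=\tau_N\to0$ slowly enough that the supremum in the hypothesis is $o(\tau)$. Then the conditional law of $z^\top\theta/\tau$ given $z$ approaches the set of Gaussian laws in bounded-Lipschitz distance, on average over $z$. We count point masses as Gaussian.

**Linearization.** Let
$$G_0=\Big(I+\tfrac14\sum_iz_iz_i^\top\Big)^{-1},\qquad \theta_0=G_0\sum_i\xi_iz_i,\qquad U_i=z_i^\top\theta_0.$$
The linear map $\xi\mapsto U$ has norm at most $4$, so $\mathbb EU_i^4\le C$. We have
$$\nabla\mathcal L(\tau\theta_0)=\sum_ir(\tau U_i)z_i,\qquad r(u)=\sigma(u)-\tfrac12-\tfrac u4.$$
The function $r$ is odd, and $|r'(u)|\le u^2$. Given the features, this gradient therefore has mean zero. Its Jacobian in $\xi$ has squared Frobenius norm at most $16b^2\tau^6\sum_iU_i^4$. The Poincaré inequality gives $\mathbb E\|\nabla\mathcal L(\tau\theta_0)\|^2\le C\tau^6N$.

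For $\Delta=\theta-\tau\theta_0$, strong convexity gives
$$\|\Delta\|^2+\sum_i(\sigma(u_i)-\sigma(\tau U_i))\,z_i^\top\Delta\le\|\nabla\mathcal L(\tau\theta_0)\|^2.$$
By (4), $z_i^\top\Delta/\tau\to0$ in probability. Lemma 8, applied to $\Delta/\tau$, then gives $z^\top\Delta/\tau\to0$ in probability. Thus $z^\top\theta_0$ is also asymptotically Gaussian given $z$.

**The fourth cumulant.** Write $z^\top\theta_0=\sum_i\xi_i\alpha_i$, where $\alpha_i=z^\top G_0z_i$ and $\sum_i\alpha_i^2\le4b^2$. Its conditional laws given $z$ lie in a fixed weakly compact family of uniformly sub-Gaussian laws. On this family the fourth cumulant is bounded and continuous, and it vanishes on the closed subset of Gaussian laws. The conditional fourth cumulant therefore tends to zero in mean. It equals
$$3(\mathbb E\xi^2)^2\operatorname{Var}\Big(\sum_i\alpha_i^2\,\Big|\,z\Big)+\big(\mathbb E\xi^4-3(\mathbb E\xi^2)^2\big)\,\mathbb E\Big[\sum_i\alpha_i^4\,\Big|\,z\Big].$$
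Both terms are nonnegative, so $N\mathbb E\alpha_1^4\to0$.

Let $G_{0,-}$ omit sample $1$. Sherman–Morrison gives $|z^\top G_{0,-}z_1|\le(1+b^2)|\alpha_1|$. Operator convexity of the inverse gives $\mathbb EG_{0,-}\succeq(I+S)^{-1}$. By Lemma 7 and Jensen's inequality,
$$\chi\le N\mathbb E\big(z^\top(\mathbb EG_{0,-})z_1\big)^4\le(1+b^2)^4N\mathbb E\alpha_1^4\to0.\qquad∎$$

## C. Bounding the Duplication Index (Proof of Proposition 2)

**(i)** We have $|k|\le b^2$ and $\mathbb E_{x'}k^2\le b^2/N$. Hence $\chi\le b^{2(4-p)}NK(b^2/N)^{p/2}$.

**(ii)** Let $T=(I+\sum_{i\ge3}z_iz_i^\top)^{-1}$. Two applications of Sherman–Morrison give $|z_1^\top Tz_2|\le(1+b^2)^2|J_{12}|$. Since $\mathbb ET\succeq(I+S)^{-1}$, the claim follows from Lemma 7 and Jensen's inequality.

**(iii)** Let $K_n=(z_i^\top z_j)_{i,j\le n}$ and $F_n=\mathbb E\log\det(I+K_n)$. Put $w(t)=t\lambda/\kappa(t\lambda)$ and
$$\varphi(t)=\frac1N\log\det\Big(I+\frac{w(t)}tS\Big)+w(t)-1-\log w(t).$$
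By (2), $\varphi'(t)=-(1-w(t))/t$. By hypothesis, the derivative of $\frac1N\mathbb E\log\det(I+K_N/t)$ differs from this by $o(1)$. Both derivatives are bounded in size by $b^2/t^2$, and both functions vanish at infinity. Integrating gives $F_N=N\varphi(1)+o(N)$.

Write $w=w(1)\ge1/(1+b^2)$. Let $e_r(S)$ be the elementary symmetric polynomials of the eigenvalues of $S$. Cauchy–Binet and the bound $(Nw)^{n-r}/(n-r)!\le e^{Nw}$ give
$$\mathbb E\det(I+K_n)=\sum_{r\le n}\frac{n!\,e_r(S)}{(n-r)!\,N^r}\le\frac{n!\,e^{Nw}}{(Nw)^n}\det(I+wS).$$
For $n=N+j$, Jensen's inequality and Stirling's formula now give
$$F_n-F_N\le-j\log w+j^2/N+o(N),$$
with the last term independent of $j$. Choose $j=o(N)$ so that this term is $o(j)$.

Let $T=(I+\sum_{i<n}z_iz_i^\top)^{-1}$ and $W=1/(1+z^\top Tz)$. The increments of $F_n$ decrease in $n$, so
$$-\mathbb E\log W=F_n-F_{n-1}\le-\log w+o(1).$$
Interlacing gives $\mathbb EW=\frac1n\mathbb E\operatorname{Tr}(I+K_n)^{-1}=w+o(1)$. Thus $\mathbb E[W/w-1-\log(W/w)]\to0$. Since $W\in[(1+b^2)^{-1},1]$, it follows that $\operatorname{Var}(z^\top Tz)\to0$.

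Let $T_-$ omit sample $1$, and define
$$\zeta(z,z_1)=\mathbb E\big[z^\top(T_--T)z\,\big|\,z,z_1\big]\ \ge\ \frac{(z^\top(\mathbb ET_-)z_1)^2}{1+b^2}.$$
Sherman–Morrison, exchangeability, and $\sum_{i<n}(z^\top Tz_i)^2\le b^2$ give $\mathbb E_{z_1}\zeta\le C/N$. Given $z$, the centered projections of $z^\top Tz$ onto individual samples are orthogonal. Therefore
$$(n-1)\mathbb E\zeta^2\le\operatorname{Var}(z^\top Tz)+C/N\to0.$$
Finally, $\mathbb ET_-\succeq\frac12(I+S)^{-1}$ for $n\le2N$, so Lemma 7 gives $\chi\to0$. ∎
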